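# Optimality of Random Sampling in High Dimension: Sharp Size Bounds for Synthetic Point Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A random sample of $O(d/\varepsilon^2)$ points preserves the loss of every linear model in $\mathbb R^d$ up to error $\varepsilon$. Distilled datasets, structured Fourier features and subspace embeddings try to do better by designing the points, and in fixed dimension design provably helps. We determine whether it helps in high dimension. For Gaussian, hypercube and isotropic log-concave data, and at every small inverse-polynomial accuracy, we prove that any set of points with nonnegative weights must have size $\Omega(d/\varepsilon^2)$. The points are arbitrary and no logarithmic factor is lost. The bound covers halfspaces, the hinge and logistic losses, Fourier features and $\ell_p$ losses with $p<2$. In particular, it gives the optimal dimension for embedding $\ell_2^d$ into $\ell_1^N$ at these accuracies. The restriction on the accuracy is necessary: for halfspaces under the Gaussian distribution, sampling is optimal up to a constant if and only if $\log(1/\varepsilon)=O(\log d)$.

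## 1 Introduction

*Replacing a distribution by a few weighted points* is a basic operation in machine learning. *Coresets and distilled datasets* (Munteanu et al., 2018; Wang et al., 2018) replace the data distribution. *Fourier features* (Rahimi & Recht, 2007) replace the spectral measure of a kernel. *Embeddings into $\ell_p$* (Figiel et al., 1977) replace the Gaussian measure by the rows of a matrix. In each case $N$ independent samples give uniform error $O(\sqrt{d/N})$, and much effort has gone into choosing the points more cleverly. Appendix A reviews the literature.

The natural open question is whether any choice of points can beat this rate. For fixed $d$ and $N\to\infty$, discrepancy theory says yes (Matoušek, 1995). In learning, however, $d$ is large and $N$ is polynomial in $d$. Existing lower bounds for this regime encode many bits in a specially constructed input (Li et al., 2021; Dexter et al., 2024; Li, 2026). Such arguments cannot apply to one fixed, known distribution, which takes no bits to describe. To our knowledge, no lower bound of order $d/\varepsilon^2$ was known for the standard Gaussian in any of the three settings.

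We settle the question through second derivatives. We show that a point set matching the loss of every linear model must also match its smoothed Hessian, after a small amount of mass is removed. We then show that few points cannot match this Hessian. Our contributions are:

- *Sharp lower bound.* For $N\le d^k$, every nonnegatively weighted set of $N$ points has error at least $c_k\min\{1,\sqrt{d/N}\}$ (Theorem 4.1).
- *Exact range.* For Gaussian halfspaces, design saves an unbounded factor once $1/\varepsilon$ is superpolynomial in $d$. The saving stays polylogarithmic down to $\varepsilon=2^{-d/2}$ (Section 5).
- *Applications.* Random subsets, random Fourier features and Gaussian embeddings into $\ell_p$ have optimal size up to constants (Section 6).

## 2 Preliminaries and Problem Setup

**Synthetic point sets.** Let $P$ be a probability measure on $\mathbb R^d$. A *synthetic set of size $N$* is a measure $\mu=\sum_{i=1}^N w_i\delta_{z_i}$ with $w_i\ge0$. The atoms need not lie in the support of $P$, and the weights need not sum to one. We write $\nu=\mu-P$, $\xi\sim\mathcal N(0,1)$ and $g\sim\mathcal N(0,I_d)$.

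**Errors.** For a loss $\ell$, a fixed radius $L>0$ and an exponent $p$, define

$$
\Delta_\ell=\sup_{\|\theta\|\le1,\ b\in\mathbb R}\Big|\int\ell(\langle\theta,z\rangle-b)\,d\nu\Big|,\qquad
\Delta_{\cos}=\sup_{\|\theta\|\le L}\Big|\int\cos\langle\theta,z\rangle\,d\nu\Big|,\qquad
\Delta_p=\sup_{\|\theta\|\le1}\Big|\int|\langle\theta,z\rangle|^p\,d\nu\Big|.
$$

A Borel function $\ell$ of polynomial growth is *admissible* if some finite linear combination of its translates is bounded and integrable, with nonzero integral. First differences show that the step function and the sigmoid are admissible. Second differences show the same for the hinge and logistic losses. For the step function, $\Delta_\ell$ is the halfspace discrepancy $\Delta_{\rm half}=\sup_H|\mu(H)-P(H)|$.

**Assumption 2.1 (Thin shells).** There are constants $K_1,K_2,\dots$ such that, for every positive semidefinite $M$ and every integer $j\ge1$,

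$$\|z^\top Mz-\operatorname{tr}M\|_{L^j(P)}\le K_j\,d^{1/8}\,\|M\|_F .$$

The following distributions satisfy this with constants independent of $d$.

- Independent centered sub-Gaussian coordinates of unit variance, by the Hanson–Wright inequality. This includes $\mathcal N(0,I_d)$ and the uniform distribution on $\{\pm1\}^d$.
- The uniform distribution on the sphere of radius $\sqrt d$, by Lemma C.3.
- Every isotropic log-concave distribution. Its Poincaré constant is $O(\log d)$ (Klartag, 2023), so $\|f-\mathbb Ef\|_j\le Cj\sqrt{\log d}\,\|\nabla f\|_j$ for $j\ge2$. Apply this to $\|Mz\|$ and then to $z^\top Mz$.

**Constants.** Throughout, $k\ge1$ is a fixed integer. The positive constants $c,C,d_0,\varepsilon_0$ may depend on $k$, on $(K_j)$ and on the test functions, including $\ell$, $L$ and $p$. They never depend on $d$, $N$ or $\mu$.

**Proposition 2.2 (Sampling baseline).** Under Assumption 2.1, let $\mu$ be the empirical measure of $N\le d^k$ independent samples from $P$. Each of $\Delta_{\rm half}$, $\Delta_{\cos}$ and $\Delta_1$ has expectation at most $C\sqrt{d/N}$. So does the supremum of $\Delta_\ell$ over convex 1-Lipschitz $\ell$.

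This is standard; Appendix C.3 gives the argument.

## 3 From Loss Matching to Hessian Matching

**Detection.** If $\theta\sim\mathcal N(0,M)$, then $\langle\theta,z\rangle$ has variance $q=z^\top Mz$. Averaging a loss over such models therefore produces a function of $q$. When $M$ has trace one and small operator norm, $q$ is close to $1$ under $P$. We use a loss that detects deviations from this value.

**Definition 3.1 (Detector).** Let $\omega(q)=\min\{1,(q-1)^{2m}\}$. A bounded Borel function $\chi:\mathbb R\to\mathbb R$ is a *detector of order $m$* if its profile $R(q)=\mathbb E\chi(\sqrt q\,\xi)$ satisfies

$$c\,\omega(q)\le R(q)\le C\,\omega(q)\qquad\text{for all }q\ge0.$$

**Matching.** Differentiating the averaged loss with respect to $M$ gives its Hessian. We replace this derivative by a finite difference, whose remainder the detector controls. If losses match to error $\varepsilon$, the traceless part of the Hessian then matches to Frobenius error $O(\varepsilon\sqrt d)$.

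**Obstruction.** Each atom contributes a rank-one matrix of norm about $w_id$ to the Hessian. In a high Hermite degree these contributions cannot cancel. The Frobenius error is therefore $\Omega(d/\sqrt N)$.

**Theorem 3.2 (Detector bound).** Let $P$ satisfy Assumption 2.1, and let $\chi$ be a detector of order $m=4k$. If $d\ge d_0$ and $N\le d^k$, every synthetic set of size $N$ satisfies

$$
\mathcal E_\chi:=|\nu(\mathbb R^d)|+\sup_{\|\theta\|\le3}\Big|\int\chi(\langle\theta,z\rangle)\,d\nu\Big|\ \ge\ c\min\{1,\sqrt{d/N}\}.
$$

The proof is in Appendix B.

**Remark 3.3.** An argument through gradients would have to truncate a linear form $\langle v,z\rangle$. Its fluctuations have order one, so truncation costs a power of $\log(1/\varepsilon)$. The quadratic forms above fluctuate by only $d^{-\Omega(1)}$, so a Taylor expansion of constant order is accurate to any inverse polynomial. This is why no logarithm appears.

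## 4 The Lower Bound at Polynomial Accuracy

Each of our test families generates a detector, which gives the main result (see Appendix C).

**Theorem 4.1 (Optimality of sampling).** Let $P$ satisfy Assumption 2.1. Let $\Delta$ be one of the following:

1. $\Delta_\ell$ for an admissible loss $\ell$;
2. $\Delta_{\cos}$;
3. $\Delta_p$ with $0<p<2$.

If $d\ge d_0$ and $N\le d^k$, every synthetic set of size $N$ satisfies

$$\Delta\ge c\min\{1,\sqrt{d/N}\}.$$

**Corollary 4.2.** For the same $P$ and $\Delta$, let $d\ge d_0$ and $d^{-k}\le\varepsilon\le\varepsilon_0$. Then $\Delta\le\varepsilon$ requires $N\ge c\,d/\varepsilon^2$.

Indeed, either $N>d/\varepsilon^2$, or $N\le d^{2k+1}$ and Theorem 4.1 applies with $2k+1$ in place of $k$.

**Remark 4.3.** (i) Halfspaces are affinely invariant, so their bound holds for every full-dimensional log-concave distribution. (ii) For $d\le N\le d^k$ and large $d$, the least spherical cap discrepancy of $N$ points is $\Theta(\sqrt{d/N})$. (iii) In the range of Corollary 4.2, a generator that $\varepsilon$-fools halfspaces on $\{\pm1\}^d$ needs $\log_2(d/\varepsilon^2)-O(1)$ seed bits. This matches the probabilistic construction up to the additive constant.

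## 5 Beyond Polynomial Accuracy

In this section $P=\mathcal N(0,I_d)$ and all constants are absolute. Let $N^\star(d,\varepsilon)$ be the least size of a synthetic set with $\Delta_{\rm half}\le\varepsilon$. The next theorem shows that the constant in Theorem 4.1 must decay with $k$. Proofs are in Appendix D.

**Theorem 5.1 (Gain from design).** For integers $d,J\ge2$ and $N\ge d^{C_0J}$, some synthetic set of size $N$ has

$$\Delta_{\rm half}\le C\,J^{-1/5}\sqrt{d/N}.$$

**Corollary 5.2 (Dichotomy).** Let $\varepsilon_d\to0$ as $d\to\infty$. Then

$$N^\star(d,\varepsilon_d)=\Theta(d/\varepsilon_d^2)\quad\Longleftrightarrow\quad\log(1/\varepsilon_d)=O(\log d).$$

A direct application of Alon's (2009) rank bound limits the gain.

**Proposition 5.3.** If $2^{-d/2}\le\varepsilon\le\varepsilon_0$, then $N^\star(d,\varepsilon)\ge c\,d/(\varepsilon^2\log^3(1/\varepsilon))$.

## 6 Consequences for Three Kinds of Summaries

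Assume $d\ge d_0$ and $d^{-k}\le\varepsilon\le\varepsilon_0$. Proofs are in Appendix C.4.

**Distilled datasets.** Let $\ell$ be the hinge or logistic loss, and let $\mathcal L(\theta)=\mathbb E\,\ell(y\langle\theta,x\rangle)$ with $y\in\{\pm1\}$. A distilled dataset has arbitrary inputs $x_i$, soft labels $s_i\in[0,1]$ and weights $w_i\ge0$. Its loss is

$$\widehat{\mathcal L}(\theta)=\sum_{i=1}^N w_i\big[s_i\,\ell(\langle\theta,x_i\rangle)+(1-s_i)\,\ell(-\langle\theta,x_i\rangle)\big].$$

**Corollary 6.1.** Suppose the law of $x$ satisfies Assumption 2.1, and let the labels be arbitrary. The least $N$ for which some distilled dataset satisfies

$$|\widehat{\mathcal L}(\theta)-\mathcal L(\theta)|\le\varepsilon(1+\|\theta\|)\qquad\text{for all }\theta$$

is $\Theta(d/\varepsilon^2)$, and a random sample attains this order. For isotropic $x$, the lower bound also holds for relative error $\varepsilon$.

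**Fourier features.** Orthogonal features, quasi-Monte Carlo features and quadrature features with nonnegative weights all take the following form.

**Corollary 6.2.** Suppose $w_i\ge0$ and

$$\Big|\sum_{i=1}^N w_i\cos\langle z_i,x-x'\rangle-e^{-\|x-x'\|^2/2}\Big|\le\varepsilon$$

for all $x,x'$ in a ball of fixed radius. Then $N\ge c\,d/\varepsilon^2$. Independent Gaussian frequencies attain this order.

**Embeddings.** For $1\le p<2$, a scaled Gaussian matrix with $O(d/\varepsilon^2)$ rows embeds $\ell_2^d$ into $\ell_p$ with distortion $1+\varepsilon$ (Gordon, 1985; Schechtman, 1989). No matrix does better.

**Corollary 6.3.** Let $1\le p<2$. If $U\in\mathbb R^{N\times d}$ satisfies $(1-\varepsilon)\|x\|_2\le\|Ux\|_p\le(1+\varepsilon)\|x\|_2$ for all $x$, then $N\ge c\,d/\varepsilon^2$.

**Remark 6.4.** For large $n$, the space $\ell_p^n$ contains arbitrarily accurate copies of $\ell_2^d$. Corollary 6.3 therefore bounds the dimension of $\ell_p$ subspace embeddings. In our range of $p$ and $\varepsilon$, it sharpens the near-optimal bound of Li (2026) to $\Omega(d/\varepsilon^2)$, with a Euclidean subspace as the hard instance.

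## 7 Conclusion and Limitations

At polynomial accuracy, designed points improve on independent samples by at most a constant factor when every linear model must be served. This holds separately for each distribution with thin shells. For Gaussian halfspaces, polynomial accuracy is exactly the range in which sampling is optimal.

**Limitations.** The proof needs nonnegative weights, and we do not know whether signed weights obey the same sharp bound. Our constants are not optimized, so useful constant-factor savings remain possible. At superpolynomial accuracy, a polylogarithmic gap separates Theorem 5.1 from Proposition 5.3. The results concern uniform error and do not constrain a summary built for one training run.

## Appendix A. Related Work

### A.1 Constructions and lower bounds

**Designed points.** Sriperumbudur & Szabó (2015) bound the uniform error of random Fourier features. Avron et al. (2016), Yu et al. (2016) and Dao et al. (2017) propose structured or deterministic frequencies. Kinoshita et al. (2026) obtain small distilled sets for a specified training procedure, which is a weaker requirement than ours.

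**Fixed dimension.** Beck (1984) and Bourgain et al. (1989) prove lower bounds for arbitrary point sets, for spherical caps and for $\Delta_1$ respectively. Their constants depend on the dimension. Heinrich et al. (2001) study the joint dependence on $d$ and $\varepsilon$ for axis-parallel boxes, which we do not treat.

**Worst-case inputs.** Li et al. (2021), Dexter et al. (2024) and Li (2026) prove high-dimensional lower bounds for $\ell_p$ sketches, logistic coresets and $\ell_p$ embeddings. They use constructed instances and lose logarithmic factors.

**Random inputs.** Bickel et al. (2018) and Montanari & Zhou (2022) show that an independent Gaussian sample of size proportional to $d$ has non-Gaussian projections. Theorem 4.1 gives such a projection for every point set.

### A.2 Techniques

**Connection to our proofs.** Subag (2021) uses Hessians to reach extreme values of random high-dimensional functions. Our pruning step adapts the minimax and Gaussian rounding arguments of robust mean estimation (Steinhardt et al., 2018; Diakonikolas et al., 2020). Bounding an even tensor power by its diagonal terms goes back to Welch (1974). Theorem 5.1 uses control variates, as in Portier & Segers (2019). The new ingredient is the passage from losses to Hessians at constant cost.

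## Appendix B. Proof of the Detector Bound

Put $m=4k$ and $r=\lceil\sqrt d\rceil$, and define

$$\mathcal M=\{M:\ 0\preceq M\preceq I/r,\ \operatorname{tr}M=1\},\qquad q_M(z)=z^\top Mz,\qquad \bar q(z)=\|z\|^2/d .$$

The set $\mathcal M$ is compact and convex. It contains $I/d$, and $\bar q=q_{I/d}$.

Let $\chi_v(s)=\mathbb E\chi(s+\sqrt v\,\xi)$, so that $R(v)=\chi_v(0)$. For $v>0$ we have $\partial_v\chi_v=\frac12\chi_v''$. Since $\chi$ is bounded, each partial derivative of $\chi_v(s)$ is bounded on $\{v\ge1/8\}$.

By Definition 3.1, $R$ vanishes at $1$ to order exactly $2m$. Fix $\eta\in(0,1/2]$ such that $R^{(2m)}\ge c$ on $[1-\eta,1+\eta]$.

### B.1 Technical lemmas

**Lemma B.1 (Moments of the target).** For every $M\in\mathcal M$,

$$\int(q_M-1)^{2m}\,dP\le Cd^{-k},\qquad \iint\big(\langle z,z'\rangle/d\big)^{4m}\,dP\,dP\le Cd^{-7k}.$$

In particular, $\omega(q_M)$ and $(q_M-2)_+$ have $P$-mean at most $Cd^{-k}$.

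*Proof.* We have $\|M\|_F\le r^{-1/2}\le d^{-1/4}$, so $\|q_M-1\|_{2m}\le Cd^{-1/8}$. This gives the first bound. The last claim follows because both functions are at most $(q_M-1)^{2m}$.

Applying Assumption 2.1 to $z'z'^\top$ gives $\|\langle\cdot,z'\rangle^2\|_{2m}\le Cd^{1/8}\|z'\|^2$. The $L^{2m}$ norm of $\|z'\|^2$ is at most $Cd$. The double integral is therefore at most $C(d^{-7/8})^{2m}=Cd^{-7k}$. ∎

**Lemma B.2 (Averages of eigenvalues).** Let $d\ge2r$. If $A$ is symmetric and $|\langle A,M\rangle|\le B$ for all $M\in\mathcal M$, then $\|A\|_F^2\le73\,dB^2$.

*Proof.* Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues. Taking $M$ to be $1/r$ times a projection onto eigenvectors shows that the average of any $r$ eigenvalues lies in $[-B,B]$. Hence $|\lambda_j|\le B$ for $r\le j\le d-r+1$.

For $j\le r$ we have $\lambda_j\ge-B$, so $|\lambda_j|\le\lambda_j+2B$. Thus $\sum_{j\le r}|\lambda_j|\le3rB$. The same holds for the last $r$ eigenvalues. It follows that $\|A\|_F^2\le dB^2+18r^2B^2$, and $r^2\le4d$. ∎

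### B.2 Proof of Theorem 3.2

Let $\beta=\mathcal E_\chi+d^{-k}$. Since $\sqrt{d/N}\ge d^{(1-k)/2}$, the term $d^{-k}$ is negligible for large $d$. It suffices to prove $\beta\ge c\sqrt{d/N}$ when $\beta$ is below a small constant. In particular, we may assume $\mu(\mathbb R^d)\le2$.

**Step B.2.1 Random models.** Let $\|\theta\|\le1$, $t\in[0,1]$ and $M\in\mathcal M$. For every $z$,

$$\chi_{tq_M(z)}(\langle\theta,z\rangle)=\mathbb E_g\,\chi\big(\langle\theta+\sqrt t\,M^{1/2}g,\ z\rangle\big).$$

The function $\|M^{1/2}g\|$ is $r^{-1/2}$-Lipschitz in $g$ and has mean at most $1$. It therefore exceeds $2$ with probability at most $e^{-r/2}\le d^{-k}$. Outside this event the random model has norm at most $3$. Since $\chi$ is bounded,

$$\Big|\int\chi_{tq_M(z)}(\langle\theta,z\rangle)\,d\nu\Big|\le C\beta.\tag{1}$$

**Step B.2.2 The synthetic set has thin shells.** Take $\theta=0$ and $t=1$ in (1). Since $\mu\ge0$, Definition 3.1 and Lemma B.1 give

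$$\int\omega(q_M)\,d\mu\le C\int R(q_M)\,d\mu\le C_1\beta\qquad(M\in\mathcal M).\tag{2}$$

Next, for $0\le j<2m$, consider the function

$$t\mapsto\partial_q^jR(tq)\big|_{q=1}=t^jR^{(j)}(t).$$

These functions vanish at $t=1$ to the distinct orders $2m-j$. They are therefore linearly independent on $[1/2,1]$, and their vectors of values span $\mathbb R^{2m}$. So some fixed finite combination $G(q)=\sum_la_lR(\tau_lq)$, with $\tau_l\in[1/2,1]$, agrees with the function $q$ at $1$ up to derivative order $2m-1$.

Taylor's theorem near $1$ and boundedness elsewhere give $|G(q)-\min\{q,2\}|\le C\omega(q)$ for all $q\ge0$. By (1), (2) and Lemma B.1,

$$\Big|\int\min\{q_M,2\}\,d\mu-\int q_M\,dP\Big|\le C\beta\qquad(M\in\mathcal M).\tag{3}$$

**Step B.2.3 One pruning for all $M$.** Let $W$ be the set of weight vectors $w'$ with $0\le w_i'\le w_i$ and $\sum_i(w_i-w_i')\le C_1\beta$. Define

$$\phi(w',M)=\sum_iw_i'\,q_M(z_i)-\int q_M\,dP .$$

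For a given $M$, delete the atoms with $q_M>2$. The resulting weights lie in $W$ by (2), and they satisfy $\phi\le C\beta$ by (3). The function $\phi$ is affine in each argument, and $W$ and $\mathcal M$ are compact and convex. By the minimax theorem, a single $w'\in W$ satisfies $\phi(w',M)\le C\beta$ for all $M\in\mathcal M$.

For this $w'$, (3) also gives $\sum_iw_i'\min\{q_M(z_i),2\}\ge\int q_M\,dP-C\beta$. Subtracting,

$$\sum_iw_i'\,(q_M(z_i)-2)_+\le C\beta\qquad(M\in\mathcal M).$$

Let $\mu'$ and $P'$ be the restrictions of $\sum_iw_i'\delta_{z_i}$ and $P$ to the shell $S=\{|\bar q-1|\le\eta\}$. Put $\nu'=\mu'-P'$. By (2) and Lemma B.1 with $M=I/d$, each restriction removes mass at most $C\beta$. Hence $\|\nu-\nu'\|_{TV}\le C\beta$, so (1) also holds for $\nu'$. Moreover, $\mu'(\mathbb R^d)\ge1/2$ and

$$\int\big[\omega(q_M)+(q_M-2)_+\big]\,d(\mu'+P')\le C\beta\qquad(M\in\mathcal M).\tag{4}$$

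**Step B.2.4 The Hessians match.** Put $F(s,v)=\chi_{v/2}(s)$, so that $\partial_vF=\frac14\chi_{v/2}''$. Define

$$A(\theta)=\int\partial_vF\big(\langle\theta,z\rangle,\bar q(z)\big)\,\big(zz^\top-\bar q(z)I\big)\,d\nu'(z).$$

Let $t_l=l/(4m)$ for $0\le l<2m$. The Vandermonde matrix is invertible, so there are constants $b_l$ with

$$\sum_lb_lt_l^{\,j}=\mathbf 1\{j=1\}\qquad(0\le j<2m).$$

Fix $M\in\mathcal M$ and set $M_l=(1-t_l)I/d+t_lM\in\mathcal M$. On $S$ we have $q_{M_l}=\bar q+t_l(q_M-\bar q)\ge1/4$. We claim that for $z\in S$ and every $s$,

$$\Big|\sum_lb_lF(s,q_{M_l})-(q_M-\bar q)\,\partial_vF(s,\bar q)\Big|\le C\big[\omega(q_M)+\omega(\bar q)+(q_M-2)_+\big].\tag{5}$$

If $q_M\le2$, Taylor expansion in $v$ around $\bar q$ bounds the left side by $C|q_M-\bar q|^{2m}\le C[\omega(q_M)+\omega(\bar q)]$. If $q_M>2$, the left side is at most $C(1+q_M)$, while $\omega(q_M)=1$. This proves (5).

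Now take $s=\langle\theta,z\rangle$ with $\|\theta\|\le1$, and integrate against $\nu'$. Each term $F(s,q_{M_l})$ contributes at most $C\beta$, by (1) with $t=1/2$. The remainder contributes at most $C\beta$, by (4) and (5). Thus $|\langle A(\theta),M\rangle|\le C\beta$ for all $M\in\mathcal M$. Lemma B.2 gives $\|A(\theta)\|_F^2\le Cd\beta^2$ whenever $\|\theta\|\le1$.

For every $\theta$ we have $\|A(\theta)\|_F\le Cd$, and $\Pr(\|g\|>\sqrt{2d})\le e^{-cd}$. Since $\beta\ge d^{-k}$,

$$\mathbb E\,\|A(g/\sqrt{2d})\|_F^2\le Cd\beta^2.\tag{6}$$

**Step B.2.5 Few atoms cannot match the Hessian.** For a smooth function $f$ with bounded derivatives, the Hermite expansion gives

$$\mathbb Ef(g)^2=\sum_{j\ge0}\frac{\|\mathbb E\nabla^jf(g)\|^2}{j!}.$$

Apply this to each entry of $A(g/\sqrt{2d})$, and keep only the term $j=4m-2$.

Write $u=z/\sqrt d$. The variable $\langle g,u\rangle/\sqrt2$ has variance $\bar q/2$. By the semigroup property and the heat equation,

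$$\mathbb E\,\nabla_g^j\Big[\tfrac14\chi''_{\bar q/2}\big(\langle g,u\rangle/\sqrt2\big)\Big]=\tfrac14\,2^{-j/2}\chi_{\bar q}^{(4m)}(0)\,u^{\otimes j}=\tfrac12R^{(2m)}(\bar q)\,u^{\otimes j}.$$

Consequently,

$$\mathbb E\,\|A(g/\sqrt{2d})\|_F^2\ge c\,d^2\Big\|\int T\,d\nu'\Big\|^2,\qquad T(z)=R^{(2m)}(\bar q)\;u^{\otimes j}\otimes\Big(uu^\top-\frac{\bar q}{d}I\Big).\tag{7}$$

For $z,z'\in S$ and $\rho=\langle u,u'\rangle$,

$$\langle T(z),T(z')\rangle=R^{(2m)}(\bar q)\,R^{(2m)}(\bar q')\;\rho^{4m-2}\Big(\rho^2-\frac{\bar q\bar q'}{d}\Big).$$

This kernel has three properties:

- It is at least $c$ when $z=z'$.
- It is at most $C\rho^{4m}$.
- It is at least $-Cd^{-2m}$, because it is negative only when $\rho^2<4/d$.

The measure $\mu'$ has at most $N$ atoms and mass in $[1/2,2]$. Its squared weights therefore sum to at least $1/(4N)$. Using Lemma B.1 for $P'$, we obtain

$$\Big\|\int T\,d\mu'\Big\|^2\ge\frac cN-Cd^{-8k},\qquad\Big\|\int T\,dP'\Big\|^2\le Cd^{-7k}.$$

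Since $N\le d^k$, the triangle inequality gives $\|\int T\,d\nu'\|^2\ge c/N$ for large $d$.

**Step B.2.6 Conclusion.** By (6) and (7), $d^2/N\le Cd\beta^2$. Hence $\beta\ge c\sqrt{d/N}$. ∎

## Appendix C. Proofs for the Lower Bound and Its Consequences

### C.1 Technical lemmas

**Lemma C.1 (Band-limited detector).** For every $m\ge1$ and $\Lambda>0$, there is a detector of order $m$ of the form

$$\chi(t)=c_0+\int_0^\Lambda\psi(a)\cos(at)\,da,\qquad\psi\in C_c^\infty(0,\Lambda).$$

*Proof.* Choose a nonzero smooth $\varphi\ge0$ with compact support in $(0,\Lambda^2/(4m))$. Put $h(q)=\int\varphi(s)e^{-sq}\,ds$. On $[0,\infty)$ this function is bounded and has strictly negative derivative. So $R(q)=(h(q)-h(1))^{2m}$ lies between $c\,\omega(q)$ and $C\omega(q)$.

Expanding the power gives $R(q)=c_0+\int\Phi(s)e^{-sq}\,ds$. Here $\Phi$ is a linear combination of the first $2m$ convolution powers of $\varphi$, so $\Phi\in C_c^\infty(0,\Lambda^2/2)$. Set $\psi(a)=a\,\Phi(a^2/2)$. Since $\mathbb E\cos(a\sqrt q\,\xi)=e^{-a^2q/2}$, the profile of $\chi$ is $R$. ∎

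**Lemma C.2 (Power detector).** Let $0<p<2$ and $f_a(t)=\mathbb E|t+\sqrt a\,\xi|^p$. For every $m\ge1$, some function $\chi=c_0+\sum_{a=1}^{2m+1}c_af_a$ is a detector of order $m$.

*Proof.* The profile is

$$R(q)=c_0+\mathbb E|\xi|^p\sum_{a=1}^{2m+1}c_a(a+q)^{p/2}.$$

Choose $(c_1,\dots,c_{2m+1})\ne0$ satisfying the $2m$ linear conditions

$$\sum_{a=1}^{2m+1}c_a=0,\qquad R'(1)=\dots=R^{(2m-1)}(1)=0.$$

Then choose $c_0$ so that $R(1)=0$.

For $p\le2$ we have $\big||t+x|^p+|t-x|^p-2|t|^p\big|\le C|x|^p$. So each $f_a(t)-|t|^p$ is bounded. Since the coefficients of the $f_a$ sum to zero, $\chi$ and $R$ are bounded.

For $q>-1$, the derivative $R'(q)$ is a positive constant times

$$\int_0^\infty Q(s)\,s^{-p/2}e^{-sq}\,ds,\qquad Q(s)=\sum_{a=1}^{2m+1}c_ae^{-as}.$$

The function $e^sQ(s)$ is a nonzero polynomial in $e^{-s}$ of degree at most $2m$, and it vanishes at $s=0$. Thus $Q$ changes sign at most $2m-1$ times on $(0,\infty)$.

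By Laguerre's rule of signs, a Laplace transform has at most as many real zeros, counted with multiplicity, as its integrand has sign changes. To see this, multiply the transform by $e^{s_0q}$, where $s_0$ is a sign change, and differentiate. This removes one sign change, so Rolle's theorem and induction give the rule.

Hence the only zero of $R'$ is at $1$, with multiplicity exactly $2m-1$. After replacing $\chi$ by $-\chi$ if necessary, $R$ strictly decreases on $[0,1]$, strictly increases on $[1,\infty)$, and vanishes to order $2m$ at $1$. As $R$ is bounded, $\chi$ is a detector. ∎

**Lemma C.3 (Radial projection).** Let $P$ satisfy Assumption 2.1, let $0<p<2$, and put $Z=\int\bar q^{\,p/2}dP$. Let $\widetilde P$ be the law of $\tilde z=z/\sqrt{\bar q}$ under $Z^{-1}\bar q^{\,p/2}dP$. For large $d$, we have $Z\in[1/2,2]$, and $\widetilde P$ satisfies Assumption 2.1 with constants depending only on $(K_j)$.

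*Proof.* The assumption gives $\|\bar q-1\|_j\le K_jd^{-3/8}$. Hence $Z\to1$, the density is bounded in $L^2(P)$, and $P(\bar q<1/2)$ decays faster than every power of $d$.

Let $X=|\tilde z^\top M\tilde z-\operatorname{tr}M|$. On $\{0<\bar q<1/2\}$ use the bound $X\le2d\|M\|_F$. On $\{\bar q\ge1/2\}$ use

$$X\le2|z^\top Mz-\operatorname{tr}M|+2\sqrt d\,\|M\|_F\,|\bar q-1|.$$

Together these give $\|X\mathbf 1\{z\ne0\}\|_{L^{2j}(P)}\le C_jd^{1/8}\|M\|_F$. Cauchy–Schwarz transfers this bound to $L^j(\widetilde P)$. ∎

### C.2 Proof of Theorem 4.1

In each case we find a detector of order $4k$ with $\mathcal E_\chi\le C\Delta$ and apply Theorem 3.2.

**Admissible losses.** Let $G$ be a bounded integrable combination of translates of $\ell$ with $\widehat G(0)\ne0$. Choose $\Lambda$ such that $\widehat G$ has no zero on $[-3\Lambda,3\Lambda]$, and take $\chi$ from Lemma C.1.

The function $\chi(3t)-c_0$ is Schwartz, and its Fourier transform is supported in this interval. By Wiener's division lemma it equals $G*\lambda$ for some $\lambda\in L^1$. The equality holds everywhere because both sides are continuous. Hence

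$$\Big|\int(\chi(\langle\theta,z\rangle)-c_0)\,d\nu\Big|\le C\Delta_\ell\qquad(\|\theta\|\le3).$$

Taking $\theta=0$ and any $b$ with $\ell(-b)\ne0$ gives $|\nu(\mathbb R^d)|\le C\Delta_\ell$.

**Cosines.** Take $\chi$ from Lemma C.1 with $\Lambda=L/3$. Its integral formula bounds the nonconstant part by $C\Delta_{\cos}$, and $\theta=0$ bounds the mass.

**Powers.** Apply the map of Lemma C.3 to both $P$ and $\mu$, using the same $Z$ and discarding atoms at the origin. This divides $\Delta_p$ by $Z$. We may therefore assume that both measures live on $\{\|z\|=\sqrt d\}$.

On this sphere $f_a(\langle\theta,z\rangle)=\mathbb E_g|\langle\theta+\sqrt{a/d}\,g,z\rangle|^p$. For $\|\theta\|\le3$, homogeneity and Jensen's inequality give

$$\Big|\int f_a(\langle\theta,z\rangle)\,d\nu\Big|\le\Delta_p\,\mathbb E\big\|\theta+\sqrt{a/d}\,g\big\|^p\le(9+a)^{p/2}\Delta_p .$$

The case $\theta=0$ bounds the mass. Now take $\chi$ from Lemma C.2. ∎

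### C.3 Proof of Proposition 2.2

Halfspaces have VC dimension $d+1$, which gives the bound on $\Delta_{\rm half}$. Symmetrization, the contraction inequality and $\mathbb E\|z\|^2\le Cd$ give the bounds on $\Delta_{\cos}$ and $\Delta_1$. They give the same bound for linear functions, and for the functions $(\langle\theta,z\rangle-b)_+$ with $0\le b\le2\sqrt d$.

For $b>2\sqrt d$, the latter functions lie between $0$ and $(\|z\|-2\sqrt d)_+$, whose mean is $O(d^{-k})$. Negative $b$ reduces to positive $b$ through $(t-b)_+=(t-b)+(b-t)_+$.

Finally, up to an additive constant, a convex 1-Lipschitz function is a linear function of slope at most $1$ plus a mixture of hinges of total mass at most $2$. Constants cancel because $\nu(\mathbb R^d)=0$. ∎

### C.4 Proofs of Corollaries 6.1–6.3

**Corollary 6.1.** For both losses, $(\ell(ts)+\ell(-ts))/t\to|s|$ uniformly in $s$ as $t\to\infty$. Apply the guarantee at $t\theta$ and $-t\theta$, add, and divide by $t$. The labels cancel. In the limit, $\sum_iw_i\delta_{x_i}$ has $\Delta_1\le2\varepsilon$ against the law of $x$, so Corollary 4.2 gives the lower bound.

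For isotropic $x$ we have $\mathcal L(\theta)\le1+\|\theta\|$, so relative error $\varepsilon$ implies the stated guarantee.

For the upper bound, $z=yx$ satisfies Assumption 2.1, and $s\mapsto\ell(\|\theta\|s)/\|\theta\|$ is convex and 1-Lipschitz. Apply Proposition 2.2.

**Corollary 6.2.** For $P=\mathcal N(0,I_d)$, the kernel error is $\Delta_{\cos}$ with $L$ equal to the diameter of the ball. Apply Corollary 4.2 and Proposition 2.2.

**Corollary 6.3.** Place weight $\mathbb E|\xi|^p\le1$ on each row of $U$. Against $P=\mathcal N(0,I_d)$, this measure has $\Delta_p\le3\varepsilon$. Apply Corollary 4.2. ∎

## Appendix D. Proofs Beyond Polynomial Accuracy

### D.1 Proof of Theorem 5.1

Let $\mathcal F$ consist of the indicators of halfspaces and the constants $0$ and $1$. Let $P_N$ be the empirical measure of independent Gaussian points $z_1,\dots,z_N$. We use two standard facts (van der Vaart & Wellner, 1996, Sections 2.6 and 2.14):

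- For every probability measure $Q$ and $0<t\le1$, the class $\mathcal F$ has an $L^2(Q)$ cover of radius $t$ and size at most $(C/t)^{Cd}$.
- For every fixed $G$, $\ \mathbb E\sup_{f\in\mathcal F}|(P_N-P)(Gf)|\le C\|G\|_{L^2(P)}\sqrt{d/N}$.

**Step D.1.1 Weights.** Let $h(z)\in\mathbb R^D$ list the orthonormal Hermite polynomials of degree at most $J$, including the constant. Put $B=3^JD\le d^{4J}$. Hypercontractivity gives $\mathbb E\|h\|^4\le B^2$. Define

$$e=(P_N-P)h,\qquad w_i=\frac{1-\langle e,h(z_i)\rangle}{N},\qquad f^\perp=f-\langle P(hf),h\rangle .$$

For $\mu=\sum_iw_i\delta_{z_i}$, direct expansion gives

$$\mu f-Pf=(P_N-P)f^\perp-\langle e,(P_N-P)(hf)\rangle.\tag{8}$$

Set

$$Y=\sup_{f\in\mathcal F}\|(P_N-P)(hf)\|,\qquad V=\|P_N(hh^\top)-I\|_F .$$

Then $\|e\|\le Y$, $\ \mathbb EY\le CB\sqrt{d/N}$ and $\mathbb EV\le B/\sqrt N$. By Markov's inequality, with probability at least $3/4$,

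$$Y\le CB\sqrt{d/N}\qquad\text{and}\qquad\max_i\|h(z_i)\|\le CB^{1/2}N^{1/4}.$$

We have $d,J\le B\le N^{4/C_0}$. For large $C_0$, this event therefore implies that all $w_i\ge0$ and that the last term of (8) is at most $Y^2\le J^{-1}\sqrt{d/N}$ in absolute value. We may also assume $\mathbb EY,\mathbb EV\le1/J$.

**Step D.1.2 The residual is small.** A halfspace separates two $e^{-t}$-correlated Gaussian points with probability at most $C\sqrt t$. This probability equals $2\sum_j(1-e^{-tj})\|f_j\|_2^2$, where $f_j$ is the Hermite component of degree $j$. Taking $t=1/J$ gives $P(f^\perp)^2\le CJ^{-1/2}$.

Let $\sigma^2=\sup_fP_N(f^\perp)^2$. Expanding the square and using $\|P(hf)\|\le1$ gives $\sigma^2\le CJ^{-1/2}+3Y+V$. Hence $\mathbb E\sigma\le CJ^{-1/4}$.

**Step D.1.3 Chaining.** Put $\Gamma=2+V$. For $f,f'\in\mathcal F$,

$$\|f^\perp-f'^\perp\|_{L^2(P_N)}\le\|f-f'\|_{L^2(P_N)}+\sqrt{1+V}\,\|f-f'\|_{L^2(P)}\le\sqrt2\,\Gamma\,\|f-f'\|_{L^2((P+P_N)/2)}.$$

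Symmetrization and Dudley's entropy bound give

$$
\mathbb E\sup_f|(P_N-P)f^\perp|
\le C\sqrt{\frac dN}\;\mathbb E\int_0^\sigma\sqrt{\log(C\Gamma/t)}\,dt
\le C\sqrt{\frac dN}\;\mathbb E\big[\sigma^{4/5}\Gamma^{1/5}\big]
\le CJ^{-1/5}\sqrt{\frac dN}.
$$

Here we used $\sqrt{\log x}\le Cx^{1/5}$ and Hölder's inequality. With probability at least $3/4$, the supremum is at most four times this bound. This event intersects the event of Step D.1.1, and (8) completes the proof. ∎

### D.2 Proof of Corollary 5.2

If $\log(1/\varepsilon_d)=O(\log d)$, apply Corollary 4.2 and Proposition 2.2.

Otherwise, $J=\lfloor\log(1/\varepsilon_d)/(C_0\log d)\rfloor$ tends to infinity along a subsequence. Take $N=\lceil C^2J^{-2/5}d/\varepsilon_d^2\rceil$, with $C$ from Theorem 5.1. Eventually $N\ge1/\varepsilon_d\ge d^{C_0J}$. Thus $N^\star(d,\varepsilon_d)\le N=o(d/\varepsilon_d^2)$ along the subsequence. ∎

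### D.3 Proof of Proposition 5.3

Let $\Delta_{\rm half}\le\varepsilon$ and $\tau=\sqrt{2\log(1/\varepsilon)}$. For a unit vector $v$, both $\mu$ and $P$ give mass $O(\varepsilon)$ to $\{|\langle v,z\rangle|>\tau\}$. On $[-\tau,\tau]$, the function $\cos(at)$ has variation at most $2|a|\tau$. Integration by parts gives

$$\Big|\int\cos\langle\theta,z\rangle\,d\mu-e^{-\|\theta\|^2/2}\Big|\le C\varepsilon(1+\|\theta\|\tau).$$

By a volume argument, the ball of radius $2\tau$ contains $2^d$ points $\theta_a$ at mutual distance at least $\tau$. The matrix with entries $\int\cos\langle\theta_a-\theta_b,z\rangle\,d\mu$ has rank at most $2N$. After division by $\mu(\mathbb R^d)$, it has unit diagonal, and its other entries have magnitude at most $\alpha=C\varepsilon\log(1/\varepsilon)$.

Alon (2009) shows that an $n\times n$ matrix with these two properties has rank at least $c\log n/(\alpha^2\log(1/\alpha))$, provided $n^{-1/2}\le\alpha<1/2$. Taking $n=2^d$ proves the claim. ∎
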